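\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}

\title{Singular Marginals of Extreme Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Bhandari proved that an extreme $n$-dimensional copula is singular with respect to Lebesgue measure. We show that the singularity is already present in pairs of coordinates: the copula is concentrated on a finite union of cylinders over planar null sets. Thus the singular masses of its bivariate marginals add up to at least one, and every vector with entries in $[0,1]$ and sum at least one occurs in this way. If the $k$-dimensional marginals are prescribed, $1\le k<n$, the singularity of an extreme point is present in the marginals of dimension $\min(2k,n)$, and this dimension is optimal. More generally, for a prescribed family of marginals we determine exactly which larger families can all be absolutely continuous, and which can all be uniform, at some extreme copula of the constrained problem. We also show that an extreme copula is singular with respect to the volume on every real-analytic submanifold of dimension at least two, and that for $n\ge3$ this fails for $C^\infty$ hypersurfaces.
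\end{abstract}

\section{Introduction}

When the univariate distributions of a random vector are known but its dependence structure is not, bounding an expectation is a linear problem over the set of copulas. This leads one to ask what an extreme copula can look like. Douglas \cite{Do} and Lindenstrauss \cite{Li} expressed extremality as a density property in $L^1$, and Lindenstrauss proved that extreme bivariate copulas are singular. Ghosh and Bhandari \cite[Theorem 5.2]{GB} proved singularity in every dimension. For one three-marginal transport problem, Gladkov and Zimin \cite[Section 7]{GZ} showed that the extreme solutions are also singular with respect to area on a surface $xyz=\mathrm{const}$. Other work concerns the supports of extreme measures with two marginals \cite{BS,HW,Lo}, or abstract criteria for general systems of constraints \cite{BNS,Lh}. For $n\ge3$ singularity is a weak restriction. If $U,V$ are independent and uniform, the law of $(U,V,U+V \bmod 1)$ is singular although its coordinates are pairwise independent, and Dietrich, Fern\'andez S\'anchez and Trutschnig \cite{DFT} construct many fractal copulas of this kind.

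Our main result, Theorem \ref{main}, implies that an extreme copula is concentrated on a set
\[
\bigcup_{i<j}\{x : (x_i,x_j)\in N_{ij}\},\qquad N_{ij}\subseteq[0,1]^2 \text{ of area zero}.
\]
So it is singular with respect to \emph{every} measure whose bivariate marginals have densities, Lebesgue measure being one example. For $n=2$ this is Lindenstrauss's theorem, and for $n\ge3$ it is strictly stronger than the theorem of \cite{GB}. Theorem \ref{main} also allows multivariate marginals to be prescribed, as in the multistochastic transport problem \cite{GKZ}. The pairs $\{i,j\}$ are then replaced by the unions of two prescribed sets of coordinates.

We then show that the result is sharp. Theorem \ref{class} gives necessary and sufficient combinatorial conditions for the existence of an extreme point whose marginals in a given larger family are all absolutely continuous, or all uniform. Theorem \ref{masses} finds all possible singular masses of the bivariate marginals of an extreme copula. Theorem \ref{analytic} extends the singularity found in \cite{GZ} to all real-analytic submanifolds of dimension at least two, and Example \ref{smooth} shows that analytic cannot be replaced by $C^\infty$. We do not give a geometric test which decides whether an individual copula is extreme.

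The main step is to show that, after part of the mass is discarded, the sums of functions of the prescribed sets of coordinates form a closed subspace of $L^2$. For univariate marginals this rests on a compactness argument familiar from additive regression \cite{BF}. For overlapping marginals compactness is lost. We replace it by an idea from $N$-body spectral theory, the algebraic HVZ theorem for algebras graded by a semilattice \cite{ABG}, of which we prove the version that we need.

\section{Preliminaries}

Throughout, $n\ge2$, $I=[0,1]$ and $[n]=\{1,\dots,n\}$. We identify a copula with the probability that it induces.

\begin{defn}
A \emph{copula} is a Borel probability on $I^n$ with uniform univariate marginals. A \emph{complex} is a family of proper subsets of $[n]$ which contains every singleton and is closed under taking subsets. For $1\le k<n$, $\cH_k$ is the complex of all sets with at most $k$ elements.
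\end{defn}

\begin{defn}
Let $\cH$ be a complex. A finite Borel measure $\nu$ on $I^n$ is \emph{$\cH$-extreme} if it is an extreme point of the set of non-negative measures having the same marginal as $\nu$ on each set of coordinates $A\in\cH$. We say \emph{extreme} for $\cH_1$-extreme.
\end{defn}

The copulas form a compact set under the uniform distance $d_\infty$ between distribution functions, and on this set $d_\infty$ metrizes weak convergence.

\section{Notations}

For $A\subseteq[n]$ we write $x_A=(x_i)_{i\in A}$, $\nu_A$ for the corresponding marginal of $\nu$, and $\lambda^A$ for Lebesgue measure on $I^A$. The space $I^\emptyset$ is one point, of mass one. We also write $\lambda$ and $\lambda^d$ for Lebesgue measure on $I$ and $I^d$. Absolute continuity and singularity refer to Lebesgue measure unless another measure is named. If $Z\subseteq I^S$ and $J\subseteq S$, the \emph{section} of $Z$ at $x_J$ is $\{y\in I^{S\setminus J}:(x_J,y)\in Z\}$. We denote by $\Sigma_\cH$ the space of sums $\sum_{A\in\cH}f_A(x_A)$ with bounded Borel $f_A$.

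Let $L_0^2(J)$ consist of the functions in $L^2(\lambda^J)$ whose integral in each single variable vanishes. The Hoeffding decomposition \cite{Ho} is the orthogonal sum $L^2(\lambda^D)=\bigoplus_{J\subseteq D}L^2_0(J)$, in which the $J$-component of $f$ is
\[
\sum_{L\subseteq J}(-1)^{|J\setminus L|}\int f\,d\lambda^{D\setminus L}.
\]
The same decomposition holds on a finite grid with the uniform measure.

\section{Sufficient Conditions}

We begin with the classical criterion and use it to build examples.

\begin{lem}[Douglas \cite{Do}, Lindenstrauss \cite{Li}]\label{DL}
For a finite measure $\nu$ on $I^n$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\nu$ is $\cH$-extreme;
\item[(ii)] if $h\in L^\infty(\nu)$ and $(h\nu)_A=0$ for all $A\in\cH$, then $h=0$;
\item[(iii)] $\Sigma_\cH$ is dense in $L^1(\nu)$.
\end{enumerate}
\end{lem}

\begin{proof}
The pairs of non-negative measures with average $\nu$ are the pairs $(1\pm h)\nu$ with $|h|\le1$. So (i) and (ii) are equivalent. The Hahn--Banach theorem gives the equivalence of (ii) and (iii).
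\end{proof}

By (iii), a measure dominated by an $\cH$-extreme measure is $\cH$-extreme. In the other direction, an extreme measure can be completed to an extreme copula after rescaling.

\begin{thm}\label{complete}
Let $\nu$ be an extreme measure of mass $a\in(0,1)$ whose univariate marginals are at most $\lambda$. Put $t=1/(1+(n-1)(1-a))$, and let $\nu'$ be the image of $t\nu$ under $x\mapsto tx$. Then there is an extreme copula $P\ge\nu'$.
\end{thm}

\begin{proof}
The measure $\rho_i=\lambda|_{[0,t]}-\nu'_{\{i\}}$ is non-negative and has mass $t(1-a)=(1-t)/(n-1)$. For each $j$, divide $(t,1]$ into $n-1$ intervals $I_{ji}$, $i\ne j$, of this length. Let $\sigma_i$ be the comonotone coupling whose $i$th marginal is $\rho_i$ and whose $j$th marginal is $\lambda|_{I_{ji}}$ for $j\ne i$. Then $P=\nu'+\sum_i\sigma_i$ is a copula.

Suppose that $h$ is bounded and that $hP$ has zero univariate marginals. For $j\ne i$, the restriction of $P$ to $\{x_j\in I_{ji}\}$ is $\sigma_i$, and under $\sigma_i$ the point $x$ is a function of $x_j$. Hence $h\sigma_i=0$ for every $i$. So $h\nu'$ has zero univariate marginals, and $h\nu'=0$ because $\nu'$ is extreme. Lemma \ref{DL} finishes the proof.
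\end{proof}

\begin{exmp}[\textbf{Mass on a smooth hypersurface}]\label{smooth}
For every $b<1$ there is an extreme copula which dominates a measure of mass at least $b$ that is absolutely continuous with respect to area on a $C^\infty$ hypersurface.

Fix $\delta\in(0,1/2)$. List the open dyadic subcubes of $I^{n-1}$ as $Q_1,Q_2,\dots$, each occurring infinitely often. Choose smooth $g_m:\mathbb R^{n-1}\to[0,1]$, compactly supported in $Q_m$ and equal to $1_{Q_m}$ outside a set of measure at most $\delta2^{-m}$. Put $\varepsilon_0=1$ and $\varepsilon_m=\varepsilon_{m-1}/q_m$, where the integer $q_m\ge2^{m+1}/\delta$ is so large that $\varepsilon_m\|g_m\|_{C^m}\le\delta2^{-m}$. The equation
\[
x_n=x_1+\sum_{m\ge1}\varepsilon_mg_m(x_1,\dots,x_{n-1})
\]
defines a $C^\infty$ hypersurface. With the other variables fixed, $x_1\mapsto x_n$ is an increasing bijection of $I$ with derivative at least $1-\delta$.

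Write $\{\cdot\}$ for the fractional part. Let $F\subseteq I^{n-1}$ be the set where $g_m=1_{Q_m}$ and $\{x_1/\varepsilon_{m-1}\}<1-2/q_m$ for all $m$. Its measure is at least $1-2\delta$. Lift $(1-\delta)\lambda^{n-1}|_F$ to a measure $\nu$ on the hypersurface. All univariate marginals of $\nu$ are at most $\lambda$. On $F$ the number $\sum_{l<m}\varepsilon_lg_l/\varepsilon_{m-1}$ is an integer, and therefore
\[
q_m\bigl(\{x_n/\varepsilon_{m-1}\}-\{x_1/\varepsilon_{m-1}\}\bigr)=1_{Q_m}+r_m,
\qquad 0\le r_m=\sum_{l>m}\frac{\varepsilon_l}{\varepsilon_m}g_l\le\frac2{q_{m+1}}.
\]
Thus the indicator of every dyadic cube in the first $n-1$ variables lies in the closure of $\Sigma_{\cH_1}$ in $L^1(\nu)$. These indicators span a dense subspace, so $\nu$ is extreme. Now apply Theorem \ref{complete}. The mass $ta$ of $\nu'$ tends to $1$ as $\delta\to0$.
\end{exmp}

\begin{exmp}[\textbf{Ordinal sums}]\label{ordinal}
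Divide $I$ into finitely many intervals $I_l$ of lengths $w_l$. On each cube $I_l^n$ place a rescaled extreme copula with weight $w_l$. The result is a copula. It is extreme by Lemma \ref{DL}(ii), since different cubes have disjoint projections on every axis.
\end{exmp}

\section{Necessary Conditions}

Fix a complex $\cH$ and put $\kappa=|\cH|$. We need three lemmas. The first enlarges a small set so that every section through a point outside it is small. It is a continuous form of the ``fat faces'' device used for high-dimensional expanders \cite{EK}.

\begin{lem}\label{sections}
For $S\subseteq[n]$ and $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. Every Borel set $Z\subseteq I^S$ with $\lambda^S(Z)\le\varepsilon$ lies in a Borel set $Z^*$ such that $\lambda^S(Z^*)\le\eta$ and, for every $x\in I^S\setminus Z^*$ and $J\subseteq S$, the section of $Z^*$ at $x_J$ has measure at most $\eta$.
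\end{lem}

\begin{proof}
Put $\theta=2^{-|S|}\eta$ and $Z_S=Z$. By downward induction on $J\subsetneq S$, let $Z_J$ be the set of $x_J$ at which some $Z_L$, $J\subsetneq L\subseteq S$, has a section of measure greater than $\theta$. Let
\[
Z^*=\bigcup_{L\subseteq S}\{x\in I^S:x_L\in Z_L\}.
\]
Markov's inequality gives $\lambda^J(Z_J)\le\theta^{-1}\sum_{L\supsetneq J}\lambda^L(Z_L)$. So $\lambda^S(Z^*)\le\eta$ if $\varepsilon$ is small enough.

Let $x\notin Z^*$ and consider the section at $x_J$ of the cylinder over $Z_L$. It is empty if $L\subseteq J$. Otherwise it has the same measure as the section of $Z_L$ at $x_{L\cap J}$, which is at most $\theta$ because $x_{L\cap J}\notin Z_{L\cap J}$. Summing over $L$ proves the lemma.
\end{proof}

Consider the Hilbert space $\HH=\bigoplus_{A\in\cH}L^2(\lambda^A)$. For $S\in\cH$ let $\HH_S$ be the sum of the summands with $A\supseteq S$. Then
\[
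\HH_S=L^2(\lambda^S;\mathbb F_S),\qquad \mathbb F_S=\bigoplus_{A\in\cH,\ A\supseteq S}L^2(\lambda^{A\setminus S}).
\]
Regard operators on $\HH$ as matrices indexed by $\cH$. Let $\cK_S$ be the norm closure of the space of operators whose $(A,B)$ entry is zero unless $S\subseteq A\cap B$, and in that case has the form
\[
f\longmapsto\int k(x_A,y_{B\setminus S})\,f(x_S,y_{B\setminus S})\,dy_{B\setminus S}
\]
with a bounded measurable kernel $k$. If $U\supseteq S$, an operator $K\in\cK_U$ vanishes on $\HH_S^\perp$ and acts on $\HH_S$ through a measurable field $K(s)$, $s\in I^S$, of operators on $\mathbb F_S$. If $U=S$, almost every $K(s)$ is compact, being a norm limit of Hilbert--Schmidt operators. Multiplication by a bounded function on the summand $A$, extended by zero, belongs to $\cK_A$.

For a family $(W_U)_{U\in\cH}$ and $S\subseteq[n]$, write $W_{\ge S}=\sum_{U\in\cH,\,U\supseteq S}W_U$. This is zero if $S\notin\cH$. The next lemma is the form of the HVZ argument \cite{ABG} that we use.

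\begin{lem}\label{hvz}
Let $W_U\in\cK_U$, $U\in\cH$, be self-adjoint, and let $S\in\cH$. If $W_{\ge U}\ge0$ for all $U\supsetneq S$, then $W_{\ge S}\ge K$ for some self-adjoint $K\in\cK_S$.
\end{lem}

\begin{proof}
First, $\cK_U\cK_V\subseteq\cK_{U\cap V}$. Indeed, the composition of an $(A,B)$ entry with kernel $k$ and a $(B,C)$ entry with kernel $k'$ sends $f$ to
\[
\iint k(x_A,y_{B\setminus U})\,k'(x_U,y_{B\setminus U},z_{C\setminus V})\,
f(x_{U\cap V},y_{V\setminus U},z_{C\setminus V})\,dy_{B\setminus U}\,dz_{C\setminus V}.
\]
Integrating out $y_{B\setminus(U\cup V)}$ leaves a bounded kernel of the required form.

For $j\ge1$, inclusion--exclusion now gives
\[
\sum_{S\subseteq U\subseteq[n]}(-1)^{|U\setminus S|}(W_{\ge U})^j
=\sum_{U_1\cap\dots\cap U_j=S}W_{U_1}\cdots W_{U_j}\in\cK_S .
\]
On a compact interval, $\varphi(t)=\min(t,0)$ is a uniform limit of polynomials without constant term. Hence $\sum_{U\supseteq S}(-1)^{|U\setminus S|}\varphi(W_{\ge U})\in\cK_S$. The terms with $U\ne S$ vanish, so we may take $K=\varphi(W_{\ge S})$.
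\end{proof}

\begin{lem}\label{closed}
Let $\nu$ be a non-zero measure on $I^n$, possibly singular, such that $\nu_{A\cup B}\le\lambda^{A\cup B}$ for all $A,B\in\cH$. For a Borel set $E$ define the bounded operator
\[
T_E:\HH\to L^2(\nu|_E),\qquad T_Ef=\sum_{A\in\cH}f_A(x_A).
\]
Then $T_E$ has closed range for some $E$ with $\nu(E)>0$.
\end{lem}

\begin{proof}
We treat the members of $\cH$ one at a time, in order of non-increasing size. At each stage we have a set $E$ with $\nu(E)>0$, a constant $c>0$, and positive semidefinite operators $R_U\in\cK_U$, $U\in\cH$, with $T_ER_U=0$. They satisfy
\begin{equation}\label{gap}
\|T_Ef\|^2+\langle R_{\ge U}f,f\rangle\ge c\|f\|^2\qquad(f\in\HH_U)
\end{equation}
for every $U$ already treated. Initially $E=I^n$, $c=1$ and all $R_U$ are zero. The last set to be treated is $\emptyset$. At that point, if $f\perp\ker T_E$, then $\langle R_Uf,f\rangle=0$ for all $U$, and \eqref{gap} gives $\|T_Ef\|^2\ge c\|f\|^2$. So the range is closed. It remains to describe the treatment of a set $S$.

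\emph{Step 1: a spectral gap over almost every point of $I^S$.}
Let $p_{A\cup B}\le1$ be the density of $(\nu|_E)_{A\cup B}$. The $(A,B)$ entry of $T_E^*T_E$ is
\[
f\longmapsto\int p_{A\cup B}(x_A,y_{B\setminus A})\,f(x_{A\cap B},y_{B\setminus A})\,dy_{B\setminus A}.
\]
Let $G_U$ consist of the entries with $A\cap B=U$. Then $G_U\in\cK_U$ is self-adjoint, and $\langle G_{\ge U}f,f\rangle=\|T_Ef\|^2$ for $f\in\HH_U$. Put $W_U=G_U+R_U-c\,\mathrm{Id}_U$, where $\mathrm{Id}_U\in\cK_U$ is the projection onto the summand $U$. Every $U\in\cH$ with $U\supsetneq S$ has been treated, so $W_{\ge U}\ge0$ by \eqref{gap}. By Lemma \ref{hvz}, the operator $X=G_{\ge S}+R_{\ge S}\ge0$ satisfies $X\ge c+K$ on $\HH_S$ for some $K\in\cK_S$.

For almost every $s$ we thus have $X(s)\ge0$ and $X(s)\ge c+K(s)$, with $K(s)$ compact. The essential spectrum of $X(s)$ therefore lies in $[c,\infty)$. So the orthogonal projection $\Pi(s)$ onto $\ker X(s)$ has finite rank, and the least point $\gamma(s)$ of the spectrum of $X(s)+\Pi(s)$ is positive. Both are measurable in $s$, since $\Pi(s)$ is the strong limit of $(1+jX(s))^{-1}$.

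\emph{Step 2: making the gap uniform.}
Choose $0<\eta<\min\{1,\nu(E),c/(2\kappa)\}$ and take $\varepsilon$ from Lemma \ref{sections}. Let $Q_j$ average each summand of $\mathbb F_S$ over dyadic cubes of side $2^{-j}$. Then $\|Q_j\Pi(s)Q_j-\Pi(s)\|\to0$ for almost every $s$. By Egorov's theorem there is a Borel set $Z\subseteq I^S$, of measure at most $\varepsilon$, outside which the convergence is uniform and $\gamma(s)\ge\gamma$ for a constant $\gamma>0$. For fixed $j$ the kernels of $Q_j\Pi(s)Q_j$ are bounded uniformly in $s$. Hence the field $1_{Z^c}(s)\Pi(s)$ defines an operator $\Pi\in\cK_S$. We have $X\Pi=0$, and so $T_E\Pi=0$.

Let $Z^*$ be given by Lemma \ref{sections}, and put
\[
E'=\{x\in E:x_S\notin Z^*\}.
\]
Then $\nu(E')\ge\nu(E)-\eta>0$. For $A\in\cH$ let $w_A(x_A)$ be the measure of the section of $Z^*$ at $x_{A\cap S}$. Let $M_A\in\cK_A$ be multiplication by $1_{\{w_A>\eta\}}$ on the summand $A$. Since $w_A(x_A)\le\eta$ for $x\in E'$, we have $T_{E'}M_A=0$. Define
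\[
R'_U=R_U+M_U\quad(U\ne S),\qquad R'_S=R_S+M_S+\Pi .
\]
Each $R'_U$ is positive semidefinite, lies in $\cK_U$ and satisfies $T_{E'}R'_U=0$.

\emph{Step 3: verification of \eqref{gap} for $E'$ and $R'$.}
First take $U=S$. Both sides of \eqref{gap} split according to whether $x_S\in Z^*$ or not. If $f\in\HH_S$ vanishes for $x_S\in Z^*$, then $\|T_{E'}f\|=\|T_Ef\|$, so the new left side is at least $\langle(X+\Pi)f,f\rangle\ge\gamma\|f\|^2$. If $f$ vanishes for $x_S\notin Z^*$, it is at least $\langle M_{\ge S}f,f\rangle=\|f\|^2$, because $w_A=1_{Z^*}(x_S)$ for $A\supseteq S$.

Now let $U$ be a set treated earlier and let $f\in\HH_U$. From $\nu_{A\cup S}\le\lambda^{A\cup S}$ we get
\[
\int_{E\setminus E'}\Bigl(\sum_Af_A\Bigr)^2d\nu
\le\kappa\sum_{A\supseteq U}\int f_A^2w_A\,d\lambda^A
\le\kappa\eta\|f\|^2+\kappa\langle M_{\ge U}f,f\rangle .
\]
Together with the old inequality \eqref{gap} and $\kappa\eta<c/2$, this gives
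\[
\|T_{E'}f\|^2+\langle R'_{\ge U}f,f\rangle\ge\frac c{2\kappa}\|f\|^2 .
\]
The induction continues with the constant $\min\{1,\gamma,c/(2\kappa)\}$.
\end{proof}

We can now prove the main theorem. Passing to a set of uniform approximation is an idea from the theory of sets of marginal uniqueness; see \cite{BS,Lh}.

\begin{thm}\label{main}
Let $\cH$ be a complex, let $\cH^{(2)}=\{A\cup B:A,B\in\cH\}$, and let $P$ be a finite $\cH$-extreme measure on $I^n$. There are Borel sets $N_D\subseteq I^D$ with $\lambda^D(N_D)=0$ such that $P$ is concentrated on
\begin{equation}\label{cyl}
\bigcup_{D\in\cH^{(2)}}\{x\in I^n:x_D\in N_D\}.
\end{equation}
\end{thm}

\begin{proof}
Let $N_D$ be a Lebesgue null set carrying the singular part of $P_D$, and let $p_D$ be a finite-valued density of the absolutely continuous part. Suppose that $P$ is not concentrated on \eqref{cyl}. Then for some $L>0$ the set
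\[
\Omega=\{x:x_D\notin N_D\text{ and }p_D(x_D)\le L\text{ for all }D\in\cH^{(2)}\}
\]
has positive measure. Take a countable dense subset of $C(I^n)$. By Lemma \ref{DL}, each of its members is a $P$-almost everywhere limit of a sequence in $\Sigma_\cH$. By Egorov's theorem there is $F\subseteq\Omega$ with $P(F)>0$ on which each of these sequences converges uniformly.

The measure $\nu=L^{-1}P|_F$ satisfies the hypothesis of Lemma \ref{closed}. Let $E$ be the set given by that lemma. The range of $T_E$ is closed, and it is dense by the choice of $F$. So $T_E$ is onto, and there is $c>0$ such that
\begin{equation}\label{onto}
\|T_E^*h\|^2\ge c\|h\|^2\qquad(h\in L^2(\nu|_E)).
\end{equation}

Partition $I^n$ into cubes $Q$ of side $1/m$, and let $h=\sum_Q\epsilon_Q1_Q$ with independent fair signs $\epsilon_Q$. Then $\|h\|^2=\nu(E)$. The $A$-component of $T_E^*h$ is $\sum_Q\epsilon_Qp_{A,Q}$, where $p_{A,Q}$ is the density of $(\nu|_{E\cap Q})_A$. There is an index $i\notin A$, and $\nu_{A\cup\{i\}}\le\lambda^{A\cup\{i\}}$ implies $p_{A,Q}\le1/m$. Therefore
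\[
\EE\|T_E^*h\|^2=\sum_{A\in\cH}\sum_Q\int p_{A,Q}^2\,d\lambda^A\le\frac\kappa m\,\nu(E).
\]
For large $m$ this contradicts \eqref{onto}.
\end{proof}

For a copula $P$, let $s_{ij}(P)$ be the mass of the singular part of $P_{\{i,j\}}$.

\begin{cor}
An extreme copula $P$ is concentrated on $\bigcup_{i<j}\{x:(x_i,x_j)\in N_{ij}\}$ for some planar null sets $N_{ij}$. In particular $\sum_{i<j}s_{ij}(P)\ge1$, and $P$ is singular with respect to every finite measure whose bivariate marginals are absolutely continuous.
\end{cor}

\begin{proof}
Take $\cH=\cH_1$. The terms of \eqref{cyl} with $|D|\le1$ are $P$-null, and the term with $D=\{i,j\}$ has measure at most $s_{ij}(P)$.
\end{proof}

\begin{thm}\label{analytic}
An extreme copula is singular with respect to the volume measure of every real-analytic submanifold of $\mathbb R^n$ of dimension $d\ge2$.
\end{thm}

\begin{proof}
Otherwise the copula dominates a non-zero measure $\nu$ which is the image of an absolutely continuous measure under an analytic parametrization $\phi=(\phi_1,\dots,\phi_n):O\to\mathbb R^n$ of rank $d$, with $O\subseteq\mathbb R^d$ open and connected. No $\phi_i$ is constant, since the univariate marginals of $\nu$ have no atoms.

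Write $i\sim j$ if $d\phi_i\wedge d\phi_j$ vanishes identically. This is an equivalence relation, because each $d\phi_i$ is non-zero on a dense set. There are at least two classes, because $d\ge2$. Let $R$ be a set of representatives. The zero set of a non-zero analytic function on $O$ is null. So outside a relatively closed null set, $(\phi_i,\phi_j)$ is a submersion for all distinct $i,j\in R$. Near any point outside this set, the rank theorem shows that each $\phi_l$ is a function of the $\phi_i$ with $i\in R$ and $i\sim l$. Restrict $\nu$ to the image of one such neighbourhood of positive measure.

The restricted measure $\nu$ is extreme, and every element of $\Sigma_{\cH_1}$ agrees $\nu$-almost everywhere with a sum $\sum_{i\in R}f_i(x_i)$. By Lemma \ref{DL}, $\nu_R$ is extreme on $I^R$. Its bivariate marginals are absolutely continuous, as they are images of absolutely continuous measures under submersions. Theorem \ref{main} in dimension $|R|$ gives $\nu_R=0$, a contradiction.
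\end{proof}

By Example \ref{smooth}, Theorem \ref{analytic} fails for $C^\infty$ hypersurfaces whenever $n\ge3$. Note also that the conditions of this section are not sufficient for extremality, since the average of two different extreme copulas satisfies them.

\section{A dense set of extreme copulas with regular marginals}

We now show that Theorem \ref{main} is sharp. We use Baire category, in the spirit of Kim's theorem on typical doubly stochastic operators \cite{Ki}. Approximation by permutation copulas, as in \cite{GB}, is not available here, since their bivariate marginals are singular.

\begin{defn}
For complexes $\cE\subseteq\cD$, let $\cX(\cE,\cD)$ be the set of copulas $P$ such that $P_D=\lambda^D$ for $D\in\cE$ and $P_D\ll\lambda^D$ for $D\in\cD$. We give it the metric
\[
d(P,P')=d_\infty(P,P')+\sum_{D\in\cD}\|P_D-P'_D\|_{TV}.
\]
\end{defn}

This space is complete and contains $\lambda^n$.

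\begin{thm}\label{generic}
Let $\cH\subseteq\cE\subseteq\cD$ be complexes. Suppose that for every $J\subseteq[n]$ with $J\notin\cH$ there are $A,B\in\cH$ such that $A\cup B\notin\cD$ and $A\cup J\notin\cE$. Then the $\cH$-extreme copulas in $\cX(\cE,\cD)$ form a dense $G_\delta$ subset of it.
\end{thm}

\begin{proof}
For $g\in C(I^n)$ and $\delta>0$, let $\mathcal O(g,\delta)$ be the set of $P\in\cX(\cE,\cD)$ such that
\[
\int\Bigl|g-\sum_{A\in\cH}f_A(x_A)\Bigr|\,dP<\delta
\]
for some continuous $f_A$. This set is open. Since $P_A=\lambda^A$, it does not change if we allow all $f_A\in L^1(\lambda^A)$. By Lemma \ref{DL}, the $\cH$-extreme elements are the intersection of the sets $\mathcal O(g,1/j)$, with $g$ in a countable dense set. So it suffices to show that each $\mathcal O(g,\delta)$ is dense.

\emph{Step 1: a grid.}
Let $P\in\cX(\cE,\cD)$ and $\rho>0$. Divide $I^n$ into cubes $Q_y$ of side $1/m$, $y\in\{0,\dots,m-1\}^n$. Let $P^0$ spread the mass
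\[
p(y)=(1-1/m)P(Q_y)+m^{-n-1}>0
\]
uniformly over $Q_y$. Then $P^0\in\cX(\cE,\cD)$. Grid averages of an integrable function converge in $L^1$, so $d(P,P^0)\to0$ as $m\to\infty$. Fix $m$ so large that $d(P,P^0)+n/m<\rho$ and that $g$ is within $\delta/2$ of a constant $\bar g(y)$ on each $Q_y$. Every probability with the cube masses $p(y)$ is within $n/m$ of $P^0$ in $d_\infty$. Let $Y$ have the law $p$.

\emph{Step 2: a decomposition of $\bar g$.}
Put
\begin{equation}\label{Hprime}
\cH'=\{A\in\cH:A\cup B\notin\cD\text{ for some }B\in\cH\}.
\end{equation}
This family is non-empty, by the hypothesis with $J=[n]$. For $A\in\cH'$ let $\mathcal W_A$ be spanned by the functions of $y_D$ with $A\subseteq D\in\cE$. In the Hoeffding decomposition for the uniform measure on the grid, $\mathcal W_A$ is the sum of the components $J$ with $A\cup J\in\cE$. By hypothesis, $\bigcap_{A\in\cH'}\mathcal W_A$ involves only components $J\in\cH$. The orthogonal complement of this intersection in $L^2(p)$ is the sum of the orthogonal complements of the $\mathcal W_A$ in $L^2(p)$. Hence
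\[
\bar g=g_0+\sum_{A\in\cH'}g_A,
\]
where $g_0$ is a sum of functions of $y_A$, $A\in\cH$, and each $g_A$ is a function on the whole grid with
\begin{equation}\label{centred}
\EE[g_A(Y)\mid Y_D]=0\qquad\text{whenever }A\subseteq D\in\cE .
\end{equation}

\emph{Step 3: recording $g_A$ inside the cubes.}
For each $A\in\cH'$ fix $B$ as in \eqref{Hprime} and put $A'=B\setminus A$. Then $A$ and $A'$ are disjoint non-empty members of $\cH$, and $A\cup A'\notin\cD$. Let $\varepsilon>0$ be so small that $\varepsilon|g_A|\le1/2$ for all $A\in\cH'$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$.

Given $Y$, do the following independently for each $A\in\cH'$. Put $t=\varepsilon g_A(Y)$, draw $\xi_A$ with density $1+t(1-2u)$ on $I$, and set
\[
\zeta_A=\xi_A+t\,\xi_A(1-\xi_A).
\]
This is the distribution function of $\xi_A$ evaluated at $\xi_A$, so $\zeta_A$ is uniform given $Y$. Let $\ell(u)=\log(u/(1-u))$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$,
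\begin{equation}\label{logit}
\ell(\zeta_A)-\ell(\xi_A)=\log\frac{1+t(1-\xi_A)}{1-t\xi_A}=\varepsilon g_A(Y)+O(\varepsilon^2)
\end{equation}
uniformly. Next draw $Z^A$ uniformly from the coset of the torus $[0,1)^n$ defined by
\[
\sum_{i\in A}Z^A_i=\xi_A,\qquad\sum_{i\in A'}Z^A_i=\zeta_A\pmod 1 .
\]
Let $\Phi:[0,1)^{\cH'}\to[0,1)$ be an isomorphism of Lebesgue measure spaces. Let $P^1$ be the law of the vector $X$ with coordinates
\[
X_i=\frac1m\Bigl(Y_i+\Phi\bigl((Z_i^A)_{A\in\cH'}\bigr)\Bigr).
\]
The argument of $\Phi$ has an absolutely continuous law, so $X_i$ almost surely determines $Y_i$ and all the $Z^A_i$. Thus $\xi_A=u_A(X_A)$ and $\zeta_A=v_A(X_{A'})$, where the functions $u_A,v_A$ do not depend on $\varepsilon$ and are uniformly distributed under Lebesgue measure.

Let $D\in\cD$. Then $D$ omits an element of $A\cup A'$. Omitting one coordinate from either block leaves the rest of that block uniform, whatever the prescribed sum. Hence, given $Y$, the vector $Z^A_D$ has density $1+t(1-2u_A)$ if $A\subseteq D$. If $A\not\subseteq D$ it is uniform, because $\zeta_A$ is uniform. So $P^1_D$ has the density
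\[
q_D(x_D)=m^{|D|}\Pr(Y_D=y_D)\;
\EE\Bigl[\prod_{A\in\cH',\,A\subseteq D}\bigl(1+\varepsilon g_A(Y)(1-2u_A(x_A))\bigr)\Bigm|Y_D=y_D\Bigr],
\]
where $y_i=\lfloor mx_i\rfloor$. It differs from the density of $P^0_D$ by $O(\varepsilon)$. If $D\in\cE$, the factor in front is $1$ and the linear terms vanish by \eqref{centred}. In that case $q_D=1+O(\varepsilon^2)$ uniformly.

\emph{Step 4: restoring the marginals.}
Define
\[
r(x)=\sum_{\emptyset\ne J\in\cE}\ \sum_{L\subseteq J}(-1)^{|J\setminus L|}q_L(x_L),\qquad\theta=\|r\|_\infty=O(\varepsilon^2).
\]
The inner sum is the $J$-component of $q_D$ for every $D\in\cE$ containing $J$. So the $D$-marginal of $r\lambda^n$ has density $q_D-1$ for every $D\in\cE$. It follows that
\[
P^2=\frac{P^1+(\theta-r)\lambda^n}{1+\theta}
\]
belongs to $\cX(\cE,\cD)$, and that $d(P^0,P^2)\le n/m+O(\varepsilon)$.

Finally, with $y$ the index of the cube containing $x$, consider
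\[
F(x)=g_0(y)+\frac1\varepsilon\sum_{A\in\cH'}\bigl(\ell(v_A(x_{A'}))-\ell(u_A(x_A))\bigr).
\]
As $\ell\in L^1(\lambda)$, this is a sum of functions in the spaces $L^1(\lambda^A)$, $A\in\cH$, and $\int|F|\,d\lambda^n=O(1/\varepsilon)$. By \eqref{logit}, $|F-\bar g|=O(\varepsilon)$ almost everywhere for $P^1$. Therefore
\[
\int|g-F|\,dP^2\le\frac\delta2+O(\varepsilon)+2\theta\cdot O(1/\varepsilon)=\frac\delta2+O(\varepsilon).
\]
For small $\varepsilon$ we obtain $P^2\in\mathcal O(g,\delta)$ and $d(P,P^2)<\rho$.
\end{proof}

\begin{thm}\label{class}
Let $\cH\subseteq\cD$ be complexes.
\begin{enumerate}
\item[(a)] There is an $\cH$-extreme copula $P$ with $P_D\ll\lambda^D$ for all $D\in\cD$ if and only if $A\cup B\notin\cD$ for some $A,B\in\cH$.
\item[(b)] There is an $\cH$-extreme copula $P$ with $P_D=\lambda^D$ for all $D\in\cD$ if and only if, for every $J\subseteq[n]$ with $J\notin\cH$, there are $A,B\in\cH$ with $A\cup B\notin\cD$ and $A\cup J\notin\cD$.
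\end{enumerate}
\end{thm}

\begin{proof}
Existence follows from Theorem \ref{generic}, with $\cE=\cH$ in (a) and $\cE=\cD$ in (b). Necessity in (a) follows from Theorem \ref{main}.

For necessity in (b), let $P_D=\lambda^D$ for all $D\in\cD$, and suppose that the condition fails for $J\notin\cH$. With $\cH'$ as in \eqref{Hprime}, this means that $A\cup J\in\cD$ for all $A\in\cH'$. For $A\in\cH$ let $\Pi_A$ be the orthogonal projection of $L^2(P)$ onto $L_0^2(A)$. It maps $h$ to the $A$-component of $\EE_P[h\mid x_A]$, so it preserves boundedness. Let $\omega_1,\omega_2,\dots$ be the Rademacher functions on $I$, and put
\[
h_0(x)=\prod_{i\in J}\omega_{j_i}(x_i),\qquad h=h_0-\sum_{A\in\cH\setminus\cH'}\Pi_Ah_0,
\]
with indices $j_i$ to be chosen.

The spaces $L_0^2(A)$ and $L^2_0(B)$ are orthogonal in $L^2(P)$ whenever $A\ne B$ and $A\cup B\in\cD$. This applies when $A\in\cH\setminus\cH'$ and $B\in\cH\setminus\{A\}$, and also when $A=J$ and $B\in\cH'$. Hence $\Pi_Bh=0$ for all $B\in\cH$. So $h$ is bounded and $(hP)_B=0$ for all $B\in\cH$.

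It remains to make $h$ non-zero. Choose the $j_i$ independently and uniformly in $\{1,\dots,m\}$. For $A\in\cH\setminus\cH'$ pick $i\in J\setminus A$. Since $A\cup\{i\}\in\cD$, the functions $\omega_1(x_i),\dots,\omega_m(x_i)$ are orthonormal under the conditional law of $P$ given $x_A$. Bessel's inequality, applied to the product of the other factors of $h_0$, shows that $\|\EE_P[h_0\mid x_A]\|^2$ has average at most $1/m$. If $m>|\cH|$, some choice of indices therefore gives $\|h-h_0\|^2\le|\cH|/m<1=\|h_0\|^2$. Then $h\ne0$, and $P$ is not $\cH$-extreme by Lemma \ref{DL}.
\end{proof}

\begin{cor}
Let $1\le k<n$ and $r=\min(2k,n)$. Every $\cH_k$-extreme copula has an $r$-dimensional marginal which is not absolutely continuous. There is an $\cH_k$-extreme copula under which any $r-1$ coordinates are independent.
\end{cor}

\begin{proof}
The first statement follows from Theorem \ref{main}. For the second, apply Theorem \ref{class}(b) with $\cD=\cH_{r-1}$. If $|J|>k$, there is a $k$-element set $A$ with $|A\cup J|\ge r$, and there is a $k$-element set $B$ with $|A\cup B|=r$.
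\end{proof}

\begin{thm}\label{masses}
As $P$ ranges over the extreme $n$-dimensional copulas, the vector $(s_{ij}(P))_{i<j}$ ranges exactly over
\[
\Bigl\{s\in[0,1]^{\binom n2}:\sum_{i<j}s_{ij}\ge1\Bigr\}.
\]
Moreover, for every non-empty set $\Gamma$ of pairs there is an extreme copula whose bivariate marginals are singular for the pairs in $\Gamma$ and equal to $\lambda^2$ for all other pairs.
\end{thm}

\begin{proof}
We start with the second statement. Let $\cH=\cH_1$, and let $\cE=\cD$ consist of $\cH_1$ and the pairs outside $\Gamma$. Fix $\{i,j\}\in\Gamma$. If $|J|\ge2$, then either $J=\{i,j\}$, or one of $J\cup\{i\}$ and $J\cup\{j\}$ has at least three elements. So Theorem \ref{generic} applies, and the extreme copulas form a dense $G_\delta$ subset of $\cX(\cD,\cD)$.

The marginal $P_{\{i,j\}}$ is singular if and only if for every $l\ge1$ there is a continuous $\varphi:I^2\to I$ with $\int\varphi\,d\lambda^2<1/l$ and $\int\varphi\,dP_{\{i,j\}}>1-1/l$. This is a $G_\delta$ condition. To see that it holds on a dense set, take $P^0$ from Step 1 of the proof of Theorem \ref{generic}, and spread the mass of each $Q_y$ uniformly over $Q_y\cap\{mx_i-y_i=mx_j-y_j\}$. This makes the $\{i,j\}$-marginal singular, changes no marginal in $\cD$, and moves $P^0$ by at most $n/m$. The same holds for every pair in $\Gamma$, so Baire's theorem gives the required copula.

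We have now realized every non-zero vector with entries in $\{0,1\}$. These vectors are the vertices of the displayed polytope. Indeed, a vertex has at most one non-integer entry, and if it had one, the equality $\sum s_{ij}=1$ would have to hold, which is impossible. The singular masses of an ordinal sum are the weighted averages of those of its parts, so Example \ref{ordinal} realizes the whole polytope. No other vector occurs, by the corollary to Theorem \ref{main}.
\end{proof}

\section{Application}

Let $g\in C(I^n)$, let $\cH$ be a complex and let $P^*$ be a copula. Consider the problem
\[
\max\Bigl\{\int g\,dP: P\text{ is a copula and }P_A=P^*_A\text{ for all }A\in\cH\Bigr\}.
\]
The maximizers form a non-empty compact face of the feasible set. By the Krein--Milman theorem one of them is $\cH$-extreme. Hence there is always a maximizer concentrated on a set of the form \eqref{cyl}, and a unique maximizer must be of this kind.

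This gives a test for non-uniqueness which requires no differentiability of $g$. Suppose that only the univariate marginals are prescribed, and that some maximizer dominates a non-zero measure $\nu$. If all bivariate marginals of $\nu$ have densities, or if $\nu$ has a density on a real-analytic submanifold of dimension at least two, then that maximizer is not extreme, by Theorem \ref{main} or Theorem \ref{analytic}. The problem then has a whole segment of solutions.

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
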